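# The Long-Run Implications of Similarity: A Folk Theorem for Case-Based Reasoners

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines what long-run behaviour is possible when a game is played repeatedly by case-based reasoners. Each player sorts the recent histories of play into classes of similar situations. She values each action by the average of the last $k$ payoffs it gave her in the current class and, apart from rare trembles, chooses an action of highest value. We let trembles vanish and consider every way of sorting histories of any fixed length. For almost every finite game, the set of resulting outcome distributions converges, as $k$ grows, to an explicit polytope: each action in use must earn on average at least its player's maximin payoff, computed against the largest self-supporting set of actions. In the Prisoner's Dilemma with large $k$, purpose-built notions of similarity make these myopic players cooperate almost all the time, from any initial state. If $k=1$, or if one player's classes refine the other's, only mutual defection is stochastically stable.

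## 1 Introduction

This paper concerns players who decide by recalling what worked in similar situations in the past. Such players need no model of their opponents and give no thought to the future. Their behaviour depends on how they judge an action from the cases they recall, and on which situations they regard as similar. The first ingredient has been studied extensively in game theory. The second is rarely known to the modeller, so it is natural to ask which predictions hold whatever it is.

Izquierdo and Gotts (2006) studied a model in which a situation consists of the last few outcomes, two situations are similar only if they are identical, and each action is judged by a single case. They showed that stochastically stable outcomes are individually rational, found that cooperation in the Prisoner's Dilemma disappears under small trembles, and argued that the length of the histories that players perceive is irrelevant in the long run. They left open how the stable outcomes can be characterised.

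We allow each player her own way of grouping histories and let her average her last $k$ cases. Our main result characterises, for almost every finite game and in the limit of large $k$, the set of long-run outcome distributions that similarity can generate. This set is a polytope that contains the correlated equilibria and can be much larger. It plays the part for case-based reasoners that the Folk Theorem plays for patient rational players. Each of its points is approximated by the *unique* long-run distribution of a suitable process, so neither patience nor a favourable initial state is needed.

We also show why cooperation does not appear in the earlier model. In the Prisoner's Dilemma it requires both that players use more than one case and that neither player's notion of similarity refines the other's.

The positive result is an existence theorem. The notions of similarity that we construct are intricate, depend on the game and on $k$, and use very long histories. We do not claim that simple ones have the same effect.

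## 2 Case-based reasoning

Izquierdo et al. (2004) introduced reasoning by single cases into social dilemmas and proposed the iterative elimination of outcomes that leave some player below her maximin. Izquierdo and Gotts (2006) added trembles. Their argument for the irrelevance of memory is that each class of similar situations hosts a separate copy of the same process. This applies when all players use the same classes. When the classes of different players cut across each other, the copies interact, and that interaction is our subject.

Within one situation, our decision rule is close to the payoff assessments of Sarin and Vahid (1999) and to $\varepsilon$-greedy Q-learning without regard for future payoffs. Much of what is known about such rules comes from work on algorithmic collusion. With a single situation and vanishing exploration, defection is selected in the Prisoner's Dilemma (Waltman and Kaymak 2007; Dolgopolov 2024), and the Nash equilibrium is selected in Bertrand-style games (Xu and Zhao 2026). Liu et al. (2026) give conditions under which forward-looking Q-learners with a common one-period memory cooperate with positive limiting frequency. Askenazi-Golan et al. (2024) obtain a folk theorem for learning in which convergence is local.

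The closest idea to ours is that of Carissimo et al. (2025), who let a recommender with access to the learners' value tables choose the states they observe. They give a heuristic that steers simulated congestion games towards the optimum. In our model the situations are fixed functions of recent play, and we determine the limits of what can be achieved.

We borrow several other ideas. Iterated maximin thresholds also appear in Halpern and Pass (2018). Using play itself to carry information that bounded recall would lose is a device from repeated games (Barlo et al. 2016). Building reliability from redundant parts goes back to von Neumann (1956), and our comparison of waiting times follows Ellison (2000).

## 3 The model

There are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions and a payoff function $u_i$ on the set of outcomes $A=\prod_i A_i$. The game is played once per time-step.

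- A *similarity profile* consists of a memory length $m$ and, for each player, a map $\sigma_i$ from $A^m$ to a finite set. Player $i$'s *situation* is the image under $\sigma_i$ of the last $m$ outcomes.
- For each situation and each of her actions, a player keeps a *window* with the payoffs of the last $k$ cases in which she took that action in that situation. The *value* of the action is the mean of its window. Initial windows contain arbitrary payoffs of that action.
- She *intends* the action of highest value in her current situation. Ties are broken by a fixed order. For generic payoffs there are no ties.
- With probability $\varepsilon\lambda_i>0$ she *trembles* and draws her action from a distribution $q_i$ of full support. Otherwise she plays the intended action. Trembles are independent across players and time-steps.

Apart from tie-breaking, the long-run model of Izquierdo and Gotts (2006) is the case where $k=1$ and $\sigma_i$ reports the last $m_i$ outcomes. Their aspiration thresholds matter only until the windows have been filled.

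The last $m$ outcomes and the windows form a finite Markov chain. Every sequence of outcomes has positive probability, and a sequence containing each element of $A^{m+1}$ at least $k$ times overwrites all windows. Hence there is a unique stationary distribution. Let $\mu^\varepsilon$ be the induced distribution of outcomes, which gives their almost sure long-run frequencies from any initial state.

Since $\mu^\varepsilon$ is rational in $\varepsilon$, it converges as $\varepsilon\to0$. We call the limit the *limit distribution*. Its support is the set of stochastically stable outcomes (Young 1993). We write $\Lambda_k$ for the set of limit distributions of all similarity profiles, of all memory lengths.

## 4 Results and Discussion

### 4.1 The set of long-run distributions

A *box* is a product $B=\prod_iB_i$ of non-empty sets of actions. Player $i$'s maximin against $B$ is

$$\theta_i(B)=\max_{b\in A_i}\ \min_{y\in B_{-i}}u_i(b,y).$$

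If a distribution $\mu$ uses action $a$ of player $i$, let $\bar u_i(a;\mu)$ be her expected payoff conditional on playing $a$. The *margin* of $B$ is

$$w(B)=\sup_\nu\ \min_{i,\ a\in B_i}\big[\bar u_i(a;\nu)-\theta_i(B)\big],$$

where $\nu$ ranges over the distributions on $B$ that use every action of $B$. The box is *self-supporting* if $w(B)\ge0$.

The actions used by a correlated equilibrium form a self-supporting box. The smallest box containing two self-supporting boxes is also self-supporting, because we can mix their distributions and enlarging a box can only lower $\theta_i$. So there is a largest self-supporting box $B^*$. Define

$$\mathcal F=\{\mu\text{ on }B^*:\ \bar u_i(a;\mu)\ge\theta_i(B^*)\text{ for every }i\text{ and every action }a\text{ that }\mu\text{ uses}\}.$$

This is a polytope, and it contains every correlated equilibrium. We call a game *regular* if $w(B^*)>0$ or $B^*$ is a single outcome.

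**Theorem.** *In every regular game, $\Lambda_k$ converges to $\mathcal F$ in Hausdorff distance as $k\to\infty$. Every game outside a closed set of payoffs of Lebesgue measure zero is regular.*

Consider the Prisoner's Dilemma, with payoffs $T>R>P>S$. Here $B^*=A$ and $\theta_i=P$. The game is regular, as one sees by putting a little weight on $CD$ and $DC$ and the rest on $CC$. The polytope is given by

$$\max\{\mu(CD),\mu(DC)\}\le\frac{R-P}{P-S}\,\mu(CC).$$

It contains permanent cooperation, although the only correlated equilibrium is mutual defection.

The theorem follows from three propositions. We start with genericity.

**Proposition 1.** *Every game outside a closed null set is regular.*

*Proof.* Fix a box $B$ with at least two outcomes. Consider the games in which each player's payoffs are distinct and $w(B)=0$. This set is semi-algebraic, so its closure is null if it has empty interior.

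In such a game each $B_{-i}$ has at least two elements. Otherwise $B_i$ would contain an action that is not a best reply to the only element of $B_{-i}$, and the margin would be negative.

For each $i$, lower by a small $t>0$ the payoff entry that defines $\theta_i(B)$, and let $b_i$ be the action to which that entry belongs. This lowers $\theta_i(B)$ by $t$. Choose $\nu$ of full support on $B$ such that all the differences $\bar u_i(a;\nu)-\theta_i(B)$ exceeded $-t$ in the original game. For $a\ne b_i$ the difference is now positive. It is positive for $b_i$ too, if $b_i\in B_i$, because $b_i$ meets at least two distinct payoffs and the smallest is $\theta_i(B)$. So $w(B)>0$ in games arbitrarily close to the original one. There are finitely many boxes, and the result follows. ∎

### 4.2 What no notion of similarity can achieve

An intended action must look at least as good as the maximin action, and the payoffs that make it look good must really have been received. The difficulty is that windows also contain payoffs produced by trembles and by very rare actions. We deal with these by separating time scales.

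**Proposition 2.** *For every game there are $k_0$ and $\gamma$ such that, for $k\ge k_0$, every $\mu\in\Lambda_k$ is supported on $B^*$ and satisfies $\bar u_i(a;\mu)\ge\theta_i(B^*)-\gamma/k$ for all actions it uses.*

*Proof.* Let $H$ bound the absolute payoffs. Put $N=\sum_i|A_i|$, $f=2N+4$ and $\gamma=4H(2f+1)$. Choose $k_0\ge2f$ so that $\gamma/k_0<|w(B)|$ for every box of negative margin. Fix $k\ge k_0$, a similarity profile and a small $\varepsilon$. Constants in $O(\cdot)$ may depend on $k$ but not on $\varepsilon$.

*The box in use.* Let $p_i(a)$ be the long-run frequency with which $i$ intends $a$. One of the $N+1$ disjoint intervals $(\varepsilon^{2j+2},\varepsilon^{2j}]$, $1\le j\le N+1$, contains none of these $N$ numbers. Let $\rho$ be its upper end and put $B_i=\{a:p_i(a)>\rho\}$. These sets are non-empty. Actions outside them are intended with frequency at most $\varepsilon^2\rho$, and $\varepsilon^f\le\varepsilon^2\rho$.

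Call a case of player $i$ *foreign* if at that time-step some other player trembled or intended an action outside $B$. Call a window *bad* if it contains at least $f$ foreign cases. A time-step is *spoiled* for $i$ if some window of her current situation is bad.

*Spoiled time-steps have frequency $O(\varepsilon\rho)$.* Fix $b\in A_i$ and consider the time-steps at which $i$ plays $b$ while its window is bad. There are two possibilities.

- The window contains a case in which somebody intended an action outside $B$. Each case appears in at most $k$ of these windows, so this has frequency $O(\varepsilon^2\rho)$.
- The window contains $f$ cases in which another player trembled. Along the successive plays of $b$ in one situation, the indicators of such trembles are independent with mean $O(\varepsilon)$. So this has frequency $O(\varepsilon^f)=O(\varepsilon^2\rho)$.

Whatever the past, $i$ plays $b$ with probability at least $\varepsilon\lambda_iq_i(b)$. Hence the current window of $b$ is bad with frequency $O(\varepsilon\rho)$. Summing over $b$ proves the claim.

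*Selecting cases.* At an unspoiled time-step the maximin action against $B$ has value at least $\theta_i(B)-2Hf/k$, and so the intended action does too.

Fix a long horizon, a player $i$, an action $a\in B_i$ and a situation. List the cases in which she played $a$ there. Call a case an *anchor* if $a$ was intended and the time-step was unspoiled. Form a group from the last anchor and the $k$ cases before it. Repeat with the last anchor preceding that group, and so on. The groups are disjoint and cover all anchors except at most $k$ initial ones.

In each group the sum of $u_i-\theta_i(B)$ is at least $-2H(f+1)$, and at most $f$ cases are foreign. Discard the foreign cases. The sum over those that remain is at least $-2H(2f+1)$, and there are at least $k/2$ of them. Let $G_i(a)$ be the set of time-steps retained in this way over all situations. Its outcomes lie in $B$, and

$$\text{the mean payoff of }i\text{ on }G_i(a)\text{ is at least }\theta_i(B)-\gamma/k.\tag{1}$$

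Apart from boundedly many exceptions, a time-step at which $i$ intends $a$ belongs to $G_i(a)$ unless somebody trembles, somebody intends an action outside $B$, or it is spoiled for $i$. Since $p_i(a)>\rho$,

$$\text{the time-steps outside }G_i(a)\text{ at which }i\text{ intends }a\text{ have frequency }O(\varepsilon p_i(a)).\tag{2}$$

*Conclusion.* Let $\nu$ be the empirical distribution of outcomes on the union of all the sets $G_i(a)$. It lies on $B$ and uses every action of $B$. At a time-step retained for a player $j\ne i$, player $i$ plays what she intends. By (2), therefore, all but a fraction $O(\varepsilon)$ of the time-steps in the union at which $i$ plays $a$ belong to $G_i(a)$.

By (1), $w(B)\ge-\gamma/k-O(\varepsilon)$. For small $\varepsilon$ this forces $w(B)\ge0$. Hence $B\subseteq B^*$ and $\theta_i(B)\ge\theta_i(B^*)$.

Outcomes outside $B$ have frequency $O(\varepsilon)$. So do plays of $a\in B_i$ outside $G_i(a)$. Thus, for every $i$ and $a\in A_i$,

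$$\sum_{y:\,y_i=a}\mu^\varepsilon(y)\big[u_i(y)-\theta_i(B^*)+\gamma/k\big]\ge-O(\varepsilon).$$

Letting $\varepsilon\to0$ completes the proof. ∎

### 4.3 What some notion of similarity can achieve

**Proposition 3.** *Let $\nu$ be a distribution with rational weights on a box $B$. Suppose it uses every action of $B$ and $\bar u_i(a;\nu)>\theta_i(B)$ for all $i$ and $a\in B_i$. There is $k_0$ such that, for every $k\ge k_0$ and $\delta>0$, some similarity profile has a limit distribution within $\delta$ of $\nu$ in total variation. The profile does not depend on the $\lambda_i$ or $q_i$.*

The idea is to keep many redundant sets of situations, called teams, in which the players intend the right actions. One team can undo the damage that a tremble does to another. It can also train a new team, at a rate of order $\varepsilon$, whereas teams are lost at a rate of order $\varepsilon^2$. With enough teams, losing them all takes far longer than creating the first two by chance. The bookkeeping is carried in the pattern of play, so that bounded recall suffices.

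*Proof.* **Step 1: teams.** Subtract $\theta_i(B)$ from $i$'s payoffs, which does not affect behaviour. Let $H$ bound the absolute payoffs, and choose $\eta>0$ with $\bar u_i(a;\nu)\ge7\eta$ for all $i$ and $a\in B_i$.

For each $b\in A_i$ fix a profile in $B_{-i}$ that gives $b$ a payoff of at most $0$, its *low* payoff. For each $a\in B_i$ fix one that gives $a$ at least $7\eta$, its *high* payoff. In particular $B$ has at least two outcomes. Fix $z\ne z'$ in $B$. Let $W$ be a list of outcomes with empirical distribution $\nu$, and let $L$ be its length. It contains at least two different outcomes. Powers denote repetition.

A *team* consists of one situation for each player $i$ and each $a\in B_i$. We call $a$ the *role* of that situation and her other actions its *rivals*. The team *plays* $y\in B$ when each player $i$ is placed in the team's situation with role $y_i$. Fix an integer $r\ge(2L+2)(H+6\eta)/\eta$. Teams perform three kinds of *phrase*:

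- the list $W$;
- the *mark* $Q=z'z^{2L}z'W^r$;
- a *lesson*. For one time-step some player $i$ is placed in a situation outside the team, while the others are placed in the team's situations for a chosen profile of $B_{-i}$. The team then plays $W^r$.

For each role fix a *squeeze block*, a list of its high and low payoffs with mean in $[2\eta,3\eta]$. Let $M$ bound the lengths of phrases and squeeze blocks. A *good block* is a list of at most $M$ payoffs with mean at least $6\eta$. By the choice of $r$, a phrase in which the roles are played adds a good block to the window of each role of the team, whatever the outside situation does.

Take $k>6MH/\eta$. Then the following holds for $0\le x\le H$.

**(A)** If a window consists of complete blocks of mean at least $x$ and at most $3M$ other entries, its value exceeds $x-\eta$. If the blocks have mean at most $x$, its value is below $x+\eta$.

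A situation is *ready* if its role's window is the end of a concatenation of good blocks and all its rivals have value at most $4\eta$. It is *intact* if its role's window is obtained from such a window by adding at most $M$ arbitrary payoffs. A team is ready or intact if all its situations are.

By (A), a ready team intends its roles throughout a phrase and is ready at the end, provided nobody in its situations trembles. If the phrase is broken off immediately after the first departure from a role, the team is intact.

**Lemma 1 (cleaning).** *There is $\tau$ such that, in the absence of trembles, a ready team can make any other intact team ready in at most $\tau$ time-steps, by lessons chosen as a function of the latter's windows.*

*Proof.* Treat the situations one at a time. Whenever a rival is intended, give it its low payoff. Whenever the role is intended, give it the next payoff in the following list: complete squeeze blocks of total length between $k$ and $k+M$, and then $k$ high payoffs. Stop when the list is exhausted and the role is intended.

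By (A), the role's value always exceeds $\eta$. So no rival is intended more than $k$ times, and the procedure ends in bounded time. At the end the role's window contains only high payoffs.

Just before the first of the final $k$ payoffs, the role is intended and, by (A), has value below $4\eta$. So all rivals are below $4\eta$. They are again below $4\eta$ at every later time when the role is intended. Indeed, a rival can take over only if the role's value falls to at most that rival's value, and the role's value then stays fixed until it is intended again. ∎

**Step 2: the script.** We next describe a finite automaton, the *script*, that reads outcomes and assigns situations. Each player has one spare situation besides her situations in teams.

The *alarm* is the string $z^{6L}z'$. The *ticket* is a list of prescribed situations and outcomes that overwrites teams 1 and 2. For each of their situations and each action of its owner, it contains $k$ time-steps with the owner in that situation and everyone else in the spare one. The prescribed outcome gives the high payoff if the action is the role, and the low payoff otherwise. Each of these time-steps is followed by one with everyone in the spare situation and prescribed outcome $z'$. If the whole ticket is realised, teams 1 and 2 are ready.

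Let $L_0$ be the total length of alarm and ticket, and put

$$J=2nL_0+4,\qquad K=4J+2.$$

There are $K+1$ teams. The script keeps:

- a *stack* of at most $K$ distinct teams;
- a *record* of all windows of all teams, which it updates from the observed outcomes;
- counters for the *pupil*, which is the first team not on the stack;
- the length of the current run of $z$'s, up to $6L$.

Let $\xi$ denote these data, which range over a finite set. Choose distinct integers $g(\xi,j)$ for all $\xi$ and $1\le j\le3J$. Make them all so large that $g(\xi,j)L$ exceeds $L_0$, $2M+\tau$ and $(3M+\tau)/\delta$. The *message* for $\xi$ is

$$Q\,W^{g(\xi,1)}\,Q\,W^{g(\xi,2)}\,Q\cdots Q\,W^{g(\xi,3J)}\,Q .$$

Its $3J$ *pieces* are the overlapping substrings $QW^{g(\xi,j)}Q$. The script has three tasks.

*Cycle.* The top team plays the message for the data held at the start of the cycle. It then gives one *filling lesson* to the first unfilled situation of the pupil, using the profile that gives its role the high payoff. A situation is *filled* once each of its actions has been played $k$ times in such lessons since the counters were last reset. Its windows are then known, and it is intact.

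If all the pupil's situations are now filled, the top team cleans the pupil by Lemma 1. The pupil goes on top of the stack, the bottom team being dropped if the stack was full, and the counters are reset. A new cycle follows in either case.

*Repair.* A *deviation* is a time-step of a cycle or repair at which a player in the performing team does not play her role, or a situation being cleaned does not play what the record predicts. The pupil's choice in a filling lesson is never a deviation.

A deviation in a cycle ends that cycle and resets the counters, and the second team on the stack then cleans the top one. A deviation during this repair ends it and removes both teams from the stack. After a repair a new cycle starts.

*Lottery.* Completion of an alarm overrides everything else. The top two teams and teams 1 and 2 are removed from the stack, and the counters are reset. The script follows the ticket until an outcome differs from the prescribed one. If none does, teams 1 and 2 go on top of the stack. A new cycle then starts. We count the alarm as part of its lottery, so a lottery lasts at most $L_0$ time-steps.

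If a cycle is due and the stack has fewer than two teams, the script *idles* in the spare situations until an alarm. A cleaning is cut off after $\tau$ time-steps, which matters only for nonsensical records.

By the choice of $g$, the empirical distribution of a cycle without deviations is within $\delta$ of $\nu$.

**Step 3: bounded recall.** Let $\ell$ be the greatest length of a cycle, and put

$$\tau_0=2L_0+\tau+3\ell,\qquad m=(J+2)\tau_0.$$

Define the similarity profile as follows.

- If the last $m$ outcomes contain a message, take one that ends last, using a fixed rule for ties. Start the script at its first letter, beginning a cycle with the data it encodes. Run the script on the outcomes up to the present and use the situations it assigns.
- If they contain an alarm but no message, do the same from the first letter of the last alarm, with the script idle and fixed data with an empty stack.
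- Otherwise use the spare situations.

Given a run of the script, call an occurrence of the message for $\xi$ *authentic* if at its first letter the run starts a cycle with data $\xi$. As long as the last $m$ outcomes contain a message and the latest one is authentic, the profile assigns the same situations as the run.

**Lemma 2.** *In a period in which the script does not idle:*

*(a) the run of $z$'s in every alarm contains at least two deviations;*

*(b) an occurrence of a message is authentic if the number of deviations and lotteries that it meets is less than $3J/2$.*

*Proof.* In a stretch without deviations or lotteries the outcomes follow the phrases. Since $W$ contains an outcome other than $z$, every run of $z$'s in the stretch is shorter than $2L$, except for the run in a mark.

A run of $z$'s can begin with at most two time-steps of a ticket. So a run with at most one deviation has length at most $4L+3<6L$. This proves (a).

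A deviation or lottery meets at most two pieces. Under the hypothesis of (b), some piece $QW^{g(\xi,j)}Q$ therefore meets none. Its two runs $z^{2L}$ come from consecutive marks of the script. These marks belong to the same message, because in such a stretch the last mark of one message and the first of the next are at most $2M+\tau$ apart. Their distance identifies $\xi$ and $j$. So the script was playing the $j$th piece of the message for $\xi$, and it began that message exactly where the occurrence begins. ∎

**Step 4: keeping control.** Say that a run has *depth* at least $d$ at the start of a cycle if its top $d$ teams are ready and correctly recorded, and its counters are truthful. A time is *calm* if:

- nobody has trembled in the last $\tau_0$ time-steps;
- those time-steps contain a message, and the latest message is authentic for the run;
- the depth at the start of the current cycle is at least 2.

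Starting from a calm time, divide the time-steps with trembles into *bursts*, separated by at least $\tau_0$ time-steps without trembles. A burst's *size* is its number of time-steps with trembles. Whatever the past, the next burst has size at least $j$ with probability $O(\varepsilon^{j-1})$.

Suppose the depth is $d$ at a calm time and the next burst has size $j$, where either $j=1$, or $j<J$ and $d-4j\ge2$. We claim that a calm time follows the burst, with depth at least $d$ if $j=1$ and at least $d-4j$ otherwise.

Proceed by induction on time. While the profile follows the run and the teams in use are among the correctly recorded ones, deviations occur only at trembles. There are thus at most $j$ deviations and, by Lemma 2(a), at most $j/2$ lotteries. Each deviation removes at most two teams and each lottery at most four, so the script does not idle. If $j=1$, there is no lottery and any repair succeeds by Lemma 1.

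By the choice of $\tau_0$, an occurrence of a message meets the deviations and lotteries of at most one burst. It is therefore authentic by Lemma 2(b). A complete message is played in the $\tau_0$ time-steps before the burst and another in the $\tau_0$ after it, so the last $m$ outcomes always contain one. The profile continues to follow the run, which proves the claim.

From now on $c$ denotes positive constants independent of $\varepsilon$. After a calm time, play without trembles contains a filling lesson in every $\tau_0$ time-steps. So, with probability at least $c$, the next burst consists of a single tremble by the pupil, in a filling lesson, to an action that is still needed. A bounded number of consecutive bursts of this kind adds a ready, correctly recorded team to the stack. Therefore:

**(B)** From any calm time, with probability at least $c$, a calm time of depth $K$ is reached within a bounded number of bursts, all of size one.

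A *reign* begins at a calm time of depth $K$. It ends when the bursts of size at least two since the last calm time of depth $K$ reach a total size of $J$. Since $K=4J+2$, the claim above applies throughout a reign.

By (B), the expected number of bursts before either a return to depth $K$ or a burst of size at least two is bounded. So, for $j\ge2$, the probability that the first such burst comes before a return and has size at least $j$ is $O(\varepsilon^{j-1})=O(\varepsilon^{j/2})$. Multiply these bounds over successive bursts, and sum over the finitely many ways of reaching a total of $J$. An excursion from depth $K$ ends the reign with probability $O(\varepsilon^{J/2})$. The length of a reign thus dominates a geometric variable with mean at least

$$c\,\varepsilon^{-J/2}=c\,\varepsilon^{-nL_0-2}.\tag{3}$$

**Step 5: gaining control.** From any state, wait until a message has just ended or the last $m$ outcomes contain none. This takes at most $m$ time-steps. With probability at least $c\,\varepsilon^{nL_0}$, the next outcomes are an alarm and the whole ticket, followed by $\tau_0$ time-steps without trembles.

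No message contains the alarm's run of $z$'s. So, when the alarm is completed, the profile starts the script either from a message that ended at most $6L+1$ time-steps earlier or from this alarm. In both cases the script enters the lottery, and its starting point stays within the last $m$ outcomes for the period considered.

Any message ending later begins no earlier than the alarm's last letter. It meets only this lottery and no deviation, so it is authentic by the argument of Lemma 2(b). Hence the profile follows a single run. The ticket makes teams 1 and 2 ready and correctly recorded, whatever the rest of the data may be, and a calm time is reached. By (B), a reign then begins with probability at least $c$, within expected time $O(1/\varepsilon)$.

Repeating this attempt shows that the expected wait for a reign is $O(\varepsilon^{-nL_0-1})$ from any state. By (3), the strong Markov property and the law of large numbers, the long-run fraction of time outside reigns is $O(\varepsilon)$.

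Within reigns, every time-step belongs to a cycle without deviations unless it is within $2\tau_0$ of a tremble or of an end of the reign. These exceptions also have frequency $O(\varepsilon)$. Thus $\mu^\varepsilon$ is within $\delta+O(\varepsilon)$ of $\nu$. ∎

*Proof of the Theorem.* By Proposition 2 and compactness, $\Lambda_k$ lies in any given neighbourhood of $\mathcal F$ for all large $k$. If $B^*$ is a single outcome, this is all we need.

If $w(B^*)>0$, mixing with a distribution that witnesses the positive margin shows that the distributions covered by Proposition 3 are dense in $\mathcal F$. Choose finitely many of them that approximate all of $\mathcal F$ within $\delta$. For all large $k$, each is within $\delta$ of $\Lambda_k$. Proposition 1 gives the last assertion. ∎

Proposition 3 does not require regularity. For example, let $y$ be a pure Nash equilibrium and let $x$ satisfy $u_i(x)>u_i(y)$ and $u_i(y_i,x_{-i})>u_i(y)$ for all $i$, as full contribution does in a linear public goods dilemma. Take $B_i=\{x_i,y_i\}$, so that $\theta_i(B)\le u_i(y)$. Put a little weight on each $(y_i,x_{-i})$ and the rest on $x$. It follows that $x$ can be given a limit frequency as close to one as we wish, if $k$ is large enough.

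The construction also covers myopic Q-learning with finite precision. Let values lie on a finite grid of mesh $\zeta$ in $[-H,H]$ that contains the payoffs. Let a payoff $u$ change a value $v$ to $(1-\alpha)v+\alpha u$, rounded towards $u$. If $k$ is the number of grid points, then $k$ equal payoffs in a row bring the value exactly to that payoff. The value is also within $\zeta/\alpha+H(1-\alpha)^k$ of the exponentially weighted sum of the last $k$ payoffs. Summation by parts then gives (A) for the windows used above, once $\alpha$ is small and $\zeta$ is small given $\alpha$. These are the only properties of averaging that the proof of Proposition 3 uses, provided the record stores values as well as windows.

### 4.4 What cooperation requires

Cooperation in the Prisoner's Dilemma needs both of our departures from the model of Izquierdo and Gotts (2006). Note that condition (b) below holds whenever the two players perceive the last $m_1$ and $m_2$ outcomes exactly.

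**Proposition 4.** *In the Prisoner's Dilemma, mutual defection is the only stochastically stable outcome if either (a) $k=1$, or (b) one player's situation determines the other's.*

*Proof.* (a) Call a situation *live* if its last payoff from $C$ was $R$. A player intends $C$ only in live situations. Let $x_i$ be the frequency with which $i$ intends $C$. Let $e_i$ be the frequency with which she intends $C$ while her opponent $j$ intends $D$.

A live situation dies when $C$ meets $D$. This happens with frequency at least $(1-O(\varepsilon))e_i+c\varepsilon(x_i-e_i)$. A dead situation revives only if its owner trembles to $C$ while her opponent plays $C$. This happens with frequency $O(\varepsilon e_j+\varepsilon^2)$.

Deaths and revivals alternate in each situation, so their frequencies are equal. Adding over the two players gives

$$(1-O(\varepsilon))(e_1+e_2)+c\varepsilon(x_1+x_2)\le O(\varepsilon^2).$$

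Hence $x_1+x_2=O(\varepsilon)$.

(b) Suppose player 2's situation determines player 1's. Without trembles the process is deterministic and ends in a periodic orbit. Draw an arrow from one orbit to another, possibly the same, for each single tremble on the first that leads to the second. Every stochastically stable state lies on an orbit in a closed, strongly connected class of this graph (Nöldeke and Samuelson 1993).

Take such a class. Delete the arrows caused by player 1, except those at time-steps where both players intend $D$. Let $\mathcal H$ be a closed, strongly connected class of what remains. It suffices to show that only $DD$ is played on the orbits of $\mathcal H$. In that case none of their arrows was deleted, so $\mathcal H$ is the whole original class.

Consider a closed walk of the process that goes round every orbit of $\mathcal H$ and uses every arrow. We use a monotonicity argument that also appears in Liu et al. (2026, Lemma 2). In each situation of player 1, the smaller of her two values never increases. An intended action updates only the larger value, and her trembles add $S$ to the window of $C$. The smaller value is therefore constant along the walk.

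A switch of intention away from the action favoured by the tie rule would lower it strictly. So there is no such switch and, as the walk is closed, no switch at all. Player 1's intention is thus a function of her situation, and hence of player 2's.

Suppose player 2 intends $C$ at some time-step of an orbit. The walk contains plays of both $C$ and $D$ in that situation of his, so repeating it overwrites both windows. The window of $C$ then contains only the payoff of $C$ against player 1's intention. The window of $D$ contains only payoffs at least that of $D$ against her intention. So $D$ has the higher value, a contradiction.

Player 2 therefore defects on all these orbits. If player 1 cooperated on one of them, the corresponding window would contain only $S$, and she would not intend $C$. ∎

## 5 Conclusions

The way players judge similarity can decide the long-run outcome of a game. In almost every finite game, as trembles vanish and the number of cases averaged grows, the distributions that similarity can produce approach the polytope $\mathcal F$. In this limit, a modeller who does not know how the players group situations can predict individual rationality action by action, relative to the largest self-supporting box, and nothing more.

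In the Prisoner's Dilemma, defection is certain for players who reason from a single case or whose notions of similarity are nested. Players who use many cases and group situations differently can cooperate almost permanently, although neither cares about the future.

Our construction uses long histories, and the waiting times in its analysis are enormous. We have not determined the set $\Lambda_k$ for fixed $k$ in general games. Nor do we know whether a simple notion of similarity, such as attending only to the opponent's recent actions, can sustain cooperation. Both questions remain open.

## References

- Askenazi-Golan G, Mergoni Cecchelli D, Plumb E, Possnig C (2024) The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem. arXiv:2411.12725
- Barlo M, Carmona G, Sabourian H (2016) Bounded memory folk theorem. *Journal of Economic Theory* 163:728–774
- Carissimo C, Korecki M, Dailisan D (2025) Overcoming the price of anarchy by steering with recommendations. arXiv:2502.18988
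- Dolgopolov A (2024) Reinforcement learning in a prisoner's dilemma. *Games and Economic Behavior* 144:84–103
- Ellison G (2000) Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies* 67(1):17–45
- Halpern JY, Pass R (2018) Game theory with translucent players. *International Journal of Game Theory* 47:949–976
- Izquierdo LR, Gotts NM (2006) The implications of case-based reasoning in strategic contexts. In: Mathieu P, Beaufils B, Brandouy O (eds) *Artificial Economics*. Springer, Berlin
- Izquierdo LR, Gotts NM, Polhill JG (2004) Case-based reasoning, social dilemmas, and a new equilibrium concept. *Journal of Artificial Societies and Social Simulation* 7(3)
- Liu H, Xu Z, Zhao W (2026) Memory-based algorithmic collusion. arXiv:2612.18408
- Nöldeke G, Samuelson L (1993) An evolutionary analysis of backward and forward induction. *Games and Economic Behavior* 5(3):425–454
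- Sarin R, Vahid F (1999) Payoff assessments without probabilities: a simple dynamic model of choice. *Games and Economic Behavior* 28(2):294–309
- von Neumann J (1956) Probabilistic logics and the synthesis of reliable organisms from unreliable components. In: Shannon CE, McCarthy J (eds) *Automata Studies*. Princeton University Press, Princeton
- Waltman L, Kaymak U (2007) A theoretical analysis of cooperative behavior in multi-agent Q-learning. In: *IEEE International Symposium on Approximate Dynamic Programming and Reinforcement Learning*
- Xu Z, Zhao W (2026) Memoryless algorithmic collusion: sure to fail, slow to fall. arXiv:2409.01147
- Young HP (1993) The evolution of conventions. *Econometrica* 61(1):57–84
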